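# CapBoost: The Tight Trade-off Between Complexity and Optimality for Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

How much computation does a bandit algorithm need to come within a factor $\rho$ of the optimal regret on every instance? We answer this question for Gaussian linear bandits in dimension $d$, where the arms are too many to list and are reached through a linear maximization oracle. Up to polynomial factors,
$$(1-\rho^{-1/2})^{-d/2}$$
oracle calls are necessary and sufficient. Thus every constant factor costs exponentially many calls, and the best factor available with polynomially many calls is of order $d^2/\log^2 d$. The upper bound is attained by a boosting algorithm, CapBoost($D$), which combines one-directional queries indexed by a set $D$ of unit vectors. The lower bound is unconditional and covers all randomized policies. We also show that every constant factor is NP-hard to attain for explicit arm sets on which linear maximization is trivial.

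## 1 Introduction

**Table 1.** Ratio to the optimal regret constant, and total number of oracle calls up to polynomial factors. Each entry is attained by CapBoost and is optimal.

| Ratio | $1+\epsilon$ | $4$ | $\rho$ | $\Theta(d^2/\log^2d)$ |
|---|---|---|---|---|
| Complexity | $(2/\epsilon+O(1))^{d/2}$ | $2^{d/2}$ | $(1-\rho^{-1/2})^{-d/2}$ | polynomial |

The regret of a good stochastic bandit algorithm grows like $\log T$. Lai and Robbins [1985] found the best possible coefficient for independent arms, and Graves and Lai [1997] found it for structured problems. Algorithms that attain this coefficient typically solve optimization problems as they run, and so cost more than algorithms that do not.

Liu et al. [2018] called this the complexity-optimality dilemma, with applications to very many arms in mind. Their UCBoost algorithm replaces the Bernoulli Kullback-Leibler divergence by a maximum of tractable lower bounds. It matches the divergence to within $\epsilon$ using $O(\log(1/\epsilon))$ operations per arm and round. Their work leaves two questions. What is the trade-off when even one operation per arm is too expensive? And is there a lower bound showing that some optimality *must* be given up?

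We study these questions in linear bandits, the standard model for huge arm sets such as paths, matchings and slates. The policy can ask which arm is best for any parameter it chooses, and we count these requests. Our contributions, summarized in Table 1, are as follows.

- We give an anytime policy, CapBoost($D$). If every direction has correlation at least $c$ with a member of $D$, its regret constant is within a factor of about $c^{-4}$ of the optimum. Its expected number of oracle calls over the whole infinite run is $|D|$ times a polynomial (Theorem 1).
- We prove a matching lower bound (Theorem 2). Together the two bounds determine the trade-off curve, including the constant in the exponent (Theorem 3).
- We show that a loss persists at polynomial horizons with a polynomial budget in every round (Corollary 2). It also persists for explicitly given arm sets, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 4).

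**Related Work.** Lattimore and Szepesvári [2017] identified and attained the optimal constant for linear bandits. Their algorithm, like those of Combes et al. [2017] and Kirschner et al. [2021], works with the full list of arms. Ito et al. [2019] and Gopalan [2026] give oracle-efficient algorithms with worst-case guarantees. The closest work concerns semi-bandit feedback. There, Cuvelier et al. [2021] solve the Graves-Lai program in polynomial time using a stronger, budgeted oracle, and Wagenmaker et al. [2021] compute Gaussian-width designs using a linear oracle. To our knowledge, the oracle complexity of instance-optimal regret in linear bandits had not been determined.

Several of our tools are borrowed. Taking a maximum over a set $D$ of weak functions follows UCBoost. The scheme of estimating, designing and monitoring follows Lattimore and Szepesvári [2017]. Covering the sphere by caps, and hiding a spike on a ball, are the devices of Brieden et al. [2001] for the problem of approximating the diameter of a convex body. Our design loop adapts the separate-or-decompose technique for approximation oracles [Kakade et al., 2009; Garber, 2017; Hazan et al., 2018]. The quadratic form in our hardness reduction is the collision value of Dinur and Steurer [2014].

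## 2 Problem Formulation

Let $d\ge3$. An *instance* consists of:

- a finite arm set $X$ that spans $\mathbb R^d$;
- a parameter $\theta\in\mathbb R^d$ with a unique optimal arm $x^*$;
- an oracle that maps each query $q\in\mathbb R^d$ to some maximizer of $\langle q,x\rangle$ over $X$.

In round $t$ the policy plays $x_t\in X$ and observes $\langle x_t,\theta\rangle+\xi_t$, where the $\xi_t$ are independent standard Gaussians. With gaps $\Delta_x=\langle x^*-x,\theta\rangle$, the regret is $R(T)=\mathbb E\sum_{t\le T}\Delta_{x_t}$. The policy knows $d$ and learns about $X$ only through the oracle. It may randomize and may call the oracle at any time. It must play members of $X$ on every instance.

A *design* is a map $\alpha:X\to[0,\infty)$. Its *mass* is $\sum_x\alpha_x$, its *cost* is $\sum_x\alpha_x\Delta_x$, and its information matrix is $G(\alpha)=\sum_x\alpha_xxx^\top$. The design is *sufficient* if
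$$G(\alpha)\succeq2p_xp_x^\top\quad\text{for all }x\ne x^*,\qquad p_x=\frac{x-x^*}{\Delta_x}.\tag{1}$$
Let $C=C(\theta)$ be the infimal cost of a sufficient design.

A policy is *consistent* if $R(T)=o(T^\gamma)$ for every $\gamma>0$ on every instance. Lattimore and Szepesvári [2017] show that, when $X$ is known, $C$ is the smallest value of $\limsup R(T)/\log T$ among consistent policies. (They write the constraint with $x$ in place of $x-x^*$. The value is the same, because mass on $x^*$ is free.) We call a policy *$\rho$-optimal* if $\limsup R(T)/\log T\le\rho C$ on every instance.

Polynomial factors are measured by the *condition number*
$$\Gamma=\max\Big\{d,\ \max_x|\langle x,\theta\rangle|,\ \max_{x\ne x^*}\frac1{\Delta_x},\ \frac1{\|x^*\|_X}\Big\}.$$
Here $\|\cdot\|_X$ is the norm with unit ball $\operatorname{conv}(X\cup-X)$, and the last term is omitted if $x^*=0$. That term is at most $\max_x|\langle x,\theta\rangle|/|\langle x^*,\theta\rangle|$. The number of arms does not enter $\Gamma$.

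We write $|w|$ for the Euclidean norm and $|w|_M^2=w^\top Mw$. For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$, $\|A\|$ is the Frobenius norm, and $A_+$ is the projection of $A$ onto the positive semidefinite cone. Constants in $O(\cdot)$ and $\operatorname{poly}(\cdot)$ are absolute unless stated otherwise.

## 3 Preliminaries

With $O(d^2\log d)$ oracle calls one can find $d$ arms such that every arm is a linear combination of them with coefficients in $[-2,2]$ [Awerbuch and Kleinberg, 2008]. Taking these arms as a basis changes neither $C$ nor $\Gamma$, and gives
$$e_1,\dots,e_d\in X\subseteq[-2,2]^d.\tag{2}$$

**Lemma 1.** *Every instance satisfies $2/\Delta_{\max}\le C\le64d^2\Gamma^3$, where $\Delta_{\max}=\max_x\Delta_x$.*

Our weak functions are the maps $v\mapsto\langle u,v\rangle$ for unit vectors $u$. Each is dominated by $|v|$. We need a family whose maximum is comparable to $|v|$.

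**Definition 1** (Cover). *Let $0<c<1$. A finite set $D$ of unit vectors is a $c$-cover if $\max_{u\in D}\langle u,v\rangle\ge c|v|$ for all $v$. Equivalently, $\operatorname{conv}D$ contains the ball of radius $c$ about the origin.*

For example, $\{\pm e_i\}$ is a $d^{-1/2}$-cover. Random sets give better values of $c$.

**Lemma 2.** *(a) If $u$ is uniform on the unit sphere of $\mathbb R^n$, $n\ge2$, then $\mathbb P(|u_1|\ge c)\le(1-c^2)^{(n-1)/2}$.*

*(b) A set of $O\big(d^2\log\frac d{1-c}\big)(1-c^2)^{-d/2}$ independent uniform unit vectors in $\mathbb R^d$ is a $c$-cover with probability at least $1-e^{-d}$.*

Both lemmas are proved in Section B.1.

## 4 Boosting

Fix a $c$-cover $D$ and $0<\epsilon\le1/10$, and work in the coordinates (2). Throughout, $J$ is an integer with $J\ge J_0=\lceil16d/(c\epsilon)\rceil$. In particular $J\ge\max\{160d,\,2/\epsilon,\,1/c\}$. We first compute a good design for a known parameter $\phi$, and then turn this computation into a policy.

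### 4.1 Two Weak Routines

**Definition 2** (Regular pair). *A pair $(\phi,\hat x)\in\mathbb R^d\times X$ is $J$-regular if*

1. *$|\phi|\le J$;*
2. *$\hat x=0$ or $|\hat x|\ge1/J$;*
3. *$\hat x$ is optimal for each of the parameters $\phi\pm(\sqrt d/J)e_i$.*

Regularity can be checked with $2d$ calls. Fix a regular pair. In Sections 4.1 and 4.2, gaps, costs, sufficiency and the vectors $p_x$ refer to $\phi$, and we write $g(x)=\langle\hat x-x,\phi\rangle$ for the gaps.

The parameters for which $\hat x$ is optimal form a convex set. By condition 3, this set contains the ball of radius $1/J$ about $\phi$. Therefore
$$|x-\hat x|/J\le g(x)\le J^2,\qquad|p_x|\le J.\tag{3}$$
Mass $2J^2$ on each $e_i$ is thus sufficient. Together with Lemma 1 this gives
$$\epsilon C(\phi)\ge J^{-3},\qquad2C(\phi)\le J^5.\tag{4}$$

To keep all masses bounded, we charge each arm the *price* $b(x)=g(x)+J^{-26}$. This changes the optimum very little.

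**Lemma 3.** *There is a sufficient design $\beta$ of mass at most $J^{23}$ with $\sum_x\beta_xb(x)\le(1+6\epsilon)C(\phi)$.*

The program defining $C(\phi)$ has one constraint and one variable per arm. The following routines handle the constraints and the variables respectively. Each loses a factor $c^2$.

**Test($M$)**, for $M\succ0$. For each $u\in D$, query $\phi+w$ with $w=(\sqrt2/c)M^{-1/2}u$. If $\hat x$ is not optimal for one of these parameters, return that $w$. Otherwise accept.

**Lemma 4.** *If Test($M$) accepts, then $M\succeq2p_xp_x^\top$ for all $x\ne\hat x$. If it returns $w$, then $w^\top G(\beta)w\ge c^2\,w^\top Mw$.*

**Search($Q$)**, for $Q\succeq0$ with $\|Q\|=1$. Query $2sQ^{1/2}u+s^2\phi$ for each $u\in D$ and each multiple $s$ of $J^{-9}$ in $[0,J^{27}]$. Among the answers, return one that maximizes $\psi_Q(x)=x^\top Qx/b(x)$.

**Lemma 5.** *Search($Q$) returns an arm $x$ with $\psi_Q(x)\ge c^2\max_y\psi_Q(y)-J^{-15}$.*

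Lemmas 3–5 are proved in Sections B.2 and B.3.

### 4.2 The Boosted Design

Algorithm 1 maintains a target information matrix $H$. It raises the target when Test rejects it. Otherwise it tries to buy the target with budget $V/c^4$, by repeatedly calling Search on the directions that still lack information. If that fails, it lowers the target.

> **Algorithm 1: The boosted design**
>
> Let $L=J^{36}$, $\sigma=J^{-6}$ and $k=4L^4/\sigma^4$.
>
> For $V=J^{-3},2J^{-3},\dots$, put $Z(x)=Vxx^\top/(c^4b(x))$, set $H=0$, and make at most $1+L^2/\sigma^2$ passes. A pass consists of the following steps.
>
> 1. If Test($H+\sigma I$) returns $w$, set $H\leftarrow H+\sigma ww^\top/|w|^2$ and end the pass.
> 2. Set $S=0$. For $i=1,\dots,k$:
>    - Let $Q=S/\|S\|$, or $Q=e_1e_1^\top$ if $S=0$. Let $y_i=\text{Search}(Q)$.
>    - If $\langle Q,H-Z(y_i)\rangle\ge2\sigma$, set $H\leftarrow(H-\sigma Q)_+$ and end the pass.
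>    - Otherwise set $S\leftarrow(S+H-Z(y_i))_+$.
> 3. Stop. Return the design that adds mass $V/(kc^4b(y_i))$ to $y_i$ for each $i$, and mass $4\sigma$ to each $e_j$.

**Proposition 1.** *Let $a=169$. On a $J$-regular pair, Algorithm 1 makes $|D|\operatorname{poly}(J)$ oracle calls and matrix operations. It returns a sufficient design $\alpha$ with $G(\alpha)\succ0$ and cost at most $(1+8\epsilon)c^{-4}C(\phi)$. The mass and the support size of $\alpha$ are at most $J^a$.*

See Section B.4 for the proof. We have not tried to reduce the exponents.

### 4.3 The CapBoost Algorithm

> **Algorithm 2: CapBoost($D$)**
>
> Compute the basis (2). For $J=J_0,2J_0,4J_0,\dots$, run the following stage.
>
> 1. Play each $e_i$ for $J^{2a+2}$ rounds. Let $\phi$ be the vector of average rewards, and let $\hat x$ be the oracle's answer to $\phi$. If $(\phi,\hat x)$ is not $J$-regular, end the stage.
> 2. Obtain $\alpha$ from Algorithm 1. Put $m=J^{a+5}$, $n_x=\lceil m\alpha_x\rceil$ and $M=\sum_xn_xxx^\top$.
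> 3. For $j=1,2,\dots$:
>    - Play a *block*, in which each arm $x$ is played $n_x$ times.
>    - Let $\hat\theta_j$ be the least-squares estimate from the $j$ blocks of this stage.
>    - If $|\hat\theta_j-\phi|_M>\epsilon\sqrt{2m}$, end the stage. Otherwise play $\hat x$ for $\lceil e^{(1-2\epsilon)mj}\rceil$ rounds.

The policy needs to know neither $T$ nor $\Gamma$.

**Theorem 1.** *On every instance and for every $T$, CapBoost($D$) satisfies*
$$R(T)\le(1+O(\epsilon))\,c^{-4}\,C\log T+\operatorname{poly}\Big(\frac\Gamma{c\epsilon}\Big).$$
*Its expected number of oracle calls over the entire run is at most $|D|\operatorname{poly}(\Gamma/(c\epsilon))$.*

The proof is in Section A.

## 5 The Optimal Trade-off

The two factors $c^{-2}$ in Theorem 1 have different causes. A policy with few calls cannot find the most informative arms. It also cannot rule out a competitor that it has never seen, and must explore enough to guard against one. We show that both losses occur on the same instance.

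**Theorem 2.** *Let $0<c<1$ and $0<\epsilon\le\min\{1/10,\,1-c\}$. Let $\mathcal I$ be the class of instances in $\mathbb R^d$ with $\Gamma\le d/(c\epsilon)^2$, and put*
$$N=\frac{\epsilon^2}{2d}(1-c^2)^{-(d-2)/2}.$$

*(a) Suppose that on every instance of $\mathcal I$ a policy has $R(T)\le B$ and makes at most $N$ calls in expectation in the first $T$ rounds. Then on some instance of $\mathcal I$,*
$$R(T)\ge(1-7\epsilon)\,c^{-4}\,C\log\frac{c^2\epsilon^3T}{2B}.$$

*(b) Suppose that a consistent policy makes at most $N$ calls in expectation over its entire run on every instance of $\mathcal I$. Then on some instance of $\mathcal I$,*
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\ge(1-8\epsilon)\,c^{-4}\,C.$$

The proof is in Section B.5.

We can now state the main result. For a policy, take the supremum of its expected total number of calls over instances with condition number at most $\Gamma$. Let $N^*(d,\rho,\Gamma)$ be the infimum of this quantity over all $\rho$-optimal policies.

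**Theorem 3.** *Let $1<\rho\le d^2$ and $\Gamma\ge200d^4(1-\rho^{-1/2})^{-2}$. Then*
$$\Gamma^{-2}\,(1-\rho^{-1/2})^{-d/2}\ \le\ N^*(d,\rho,\Gamma)\ \le\ \Gamma^{O(1)}\,(1-\rho^{-1/2})^{-d/2}.$$

Section B.6 derives this from Theorems 1 and 2. Expanding the logarithm gives the behavior at small budgets.

**Corollary 1.** *If $4\le\rho\le d^2$ and $800d^4\le\Gamma\le d^{O(1)}$, then*
$$\log N^*(d,\rho,\Gamma)=\big(1+O(\rho^{-1/2})\big)\frac d{2\sqrt\rho}+O(\log d).$$
*Hence polynomially many calls suffice if and only if $\rho=\Omega(d^2/\log^2d)$.*

**Remark 1.** Theorem 3 counts calls in total. A policy that makes one call per round eventually exceeds any fixed total, although for constant $\rho$ this takes exponentially many rounds. Since Theorem 2(a) holds at every horizon, it also constrains policies that have a budget per round.

**Corollary 2.** *Fix an integer $k\ge16$, let $d$ be large, and let $T=d^k$. Call a policy safe if $R(T)\le T^{3/4}$ whenever $\Gamma\le d^2$. Every safe policy with at most $d^k$ calls per round has regret $\Omega(d^3/\log d)$ on an instance where a safe policy that is given $X$ has regret $O(d^2)$. The constants depend only on $k$.*

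Finally, we remove the oracle. Call $X$ *explicit* if it is given as a union of Minkowski sums of lists of rational vectors. Linear maximization over such a set takes one pass through its description. A *batched* policy receives the description and $T$. It repeatedly names an arm and a number of repetitions, and reads the sum of the resulting rewards to polynomially many bits.

**Theorem 4.** *Fix $\rho\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no batched policy both runs in expected time $\operatorname{poly}(\ell,\Gamma,\log T)$ and guarantees*
$$R(T)\le\rho C\log T+\operatorname{poly}(\ell,\Gamma)$$
*on all explicit instances of description length $\ell$. The polynomials may depend on $\rho$.*

By Theorem 1, this regret guarantee is attainable for every $\rho>1$ when computation is unrestricted. Corollary 2 and Theorem 4 are proved in Sections B.7 and B.8.

## 6 Conclusion

For linear bandits with a maximization oracle, coming within a factor $\rho$ of the optimal regret takes $(1-\rho^{-1/2})^{-d/2}$ calls, up to polynomial factors. Boosting over a set of directions attains this curve, and no policy improves on it. The results assume Gaussian noise and a unique optimal arm. The polynomial factors in CapBoost have high degree, so it settles the complexity but is not a practical method. Reducing these factors, and finding the curve for other reward families, remain open.

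## A Proof of Theorem 1

We use the bound
$$\mathbb P(\chi_d^2>s)\le2^{d/2}e^{-s/4},\tag{5}$$
which follows from $\mathbb Ee^{\chi^2_d/4}=2^{d/2}$.

Call a stage *accurate* if $|\phi-\theta|\le J^{-a}$, *regular* if its pair is $J$-regular, and *good* if it is both. Given that a stage is reached, (5) with $s=J^2$ shows that it is inaccurate with probability at most $e^{-J}$.

Draw the noise of all blocks in advance. Conditionally on the history up to step 2 of a regular stage, we then have $\hat\theta_j-\theta\sim\mathcal N(0,(jM)^{-1})$ for every $j$. A block has at most $2mJ^a$ rounds, so $M\preceq mJ^{a+1}I$. Also $\epsilon^2m\ge J^3$.

**Step 1: a wrong arm is rarely exploited.** Suppose a regular stage has $\hat x\ne x^*$. Then $\langle\theta-\phi,x^*-\hat x\rangle>g(x^*)$. Since $M\succeq mG(\alpha)$ and $\alpha$ is sufficient for $\phi$, it follows that $|\theta-\phi|_M\ge\sqrt{2m}$.

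For check $j$ to pass, the component of $M^{1/2}(\hat\theta_j-\theta)$ along $M^{1/2}(\phi-\theta)$ must be at least $(1-\epsilon)\sqrt{2m}$. This component is $\mathcal N(0,1/j)$, so the probability is at most $e^{-(1-\epsilon)^2mj}$. The expected number of rounds spent on $\hat x$ between blocks is therefore at most $\sum_j2e^{-\epsilon^2mj}\le1$.

**Step 2: good stages.** In a good stage $\hat x=x^*$, and (3) gives $|\Delta_x-g(x)|\le\epsilon g(x)$ for all $x$. Multiplying a sufficient design for $\theta$ by $(1+\epsilon)^2$ thus makes it sufficient for $\phi$. Hence
$$C(\phi)\le\frac{(1+\epsilon)^2}{1-\epsilon}C(\theta).$$
Rounding adds at most $J^{a+2}\le m\epsilon C(\phi)$ to the cost of a block, by (3) and (4). By Proposition 1, each block has regret at most
$$(1+O(\epsilon))\,m\,c^{-4}C(\theta).\tag{6}$$

Moreover, $|\phi-\theta|_M^2\le mJ^{1-a}\le\epsilon^2m/2$. So check $j$ fails only if $j|\hat\theta_j-\theta|_M^2>j\epsilon^2m/2$. Summing (5) over $j$, a good stage ever ends with conditional probability at most $e^{-J}\le\epsilon/2$. The expected number of good stages is therefore at most $1+\epsilon$.

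**Step 3: few stages are reached.** Let $J>8d\Gamma$. By (2), we have $|\theta|\le\sqrt d\,\Gamma$, and either $x^*=0$ or $|x^*|\ge\|x^*\|_X/\sqrt d\ge1/J$. The arm $x^*$ is the unique optimum for every parameter at distance less than $1/(4\sqrt d\,\Gamma)$ from $\theta$, and $2\sqrt d/J$ is less than this distance. So an accurate stage is regular, and the stage ends with probability at most $2e^{-J}$. Consequently, for each fixed $r$,
$$\sum_J\mathbb P(\text{stage }J\text{ is reached})\,J^r\le\operatorname{poly}(\Gamma/(c\epsilon)).\tag{7}$$
With Proposition 1, this proves the bound on oracle calls.

**Step 4: summing the regret.** All gaps are at most $2\Gamma$. By Step 1 and (7), the initial sampling, the first block of each stage, and the rounds between blocks contribute $\operatorname{poly}(\Gamma/(c\epsilon))$ in total.

Block $j\ge2$ starts by round $T$ only if $e^{(1-2\epsilon)m(j-1)}\le T$. Each stage thus has at most $\log T/((1-2\epsilon)m)$ such blocks. By Step 2, those in good stages contribute $(1+O(\epsilon))c^{-4}C(\theta)\log T$.

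It remains to treat regular but inaccurate stages. By Lemma 1, a block has regret at most
$$2mJ^a\Delta_{\max}\le mJ^a\Delta_{\max}^2C(\theta).$$
Regularity implies $\Delta_{\max}\le4\sqrt d\,(J+|\phi-\theta|)$. By Cauchy-Schwarz,
$$\mathbb E\big[\Delta_{\max}^2\mathbf 1\{\text{stage }J\text{ is reached, regular and inaccurate}\}\big]=O(J^3e^{-J/2}).$$
These stages contribute at most $C(\theta)\log T$ times $\sum_JO(J^{a+3}e^{-J/2})$. This sum is $O(1/J_0)=O(\epsilon)$. ∎

## B Proofs

### B.1 Proofs of Lemmas 1 and 2

*Lemma 1.* Take $v\ne0$ orthogonal to $x^*$. Since $X$ spans $\mathbb R^d$, the number $h=\max_x\langle v,p_x\rangle^2$ is positive. For a sufficient design,
$$2h\le v^\top G(\alpha)v=\sum_{x\ne x^*}\alpha_x\Delta_x^2\langle v,p_x\rangle^2\le h\Delta_{\max}\sum_x\alpha_x\Delta_x.$$
This gives the lower bound. In the coordinates (2) we have $|p_x|^2\le16d\Gamma^2$. So mass $32d\Gamma^2$ on each $e_i$ is sufficient, and it costs at most $64d^2\Gamma^3$. ∎

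*Lemma 2.* (a) The variable $u_1^2$ has law $\mathrm{Beta}(\frac12,\frac{n-1}2)$. This law is stochastically smaller than $\mathrm{Beta}(1,\frac{n-1}2)$, whose tail at $c^2$ is $(1-c^2)^{(n-1)/2}$.

(b) For $d\ge3$ the density of $u_1^2$ at $s$ is at least $\frac12(1-s)^{(d-3)/2}$. Hence $\mathbb P(u_1\ge c')\ge(1-c'^2)^{d/2}/(2d)$ for $0<c'<1$. Take $c'=c+\delta$ with $\delta=(1-c)/(4d)$. Then $1-c'^2\ge(1-c^2)(1-\frac1{4d})$, so this probability is at least $\pi=(1-c^2)^{d/2}/(4d)$.

The sphere has a $\delta$-net of at most $(3/\delta)^d$ points. Draw $\lceil d(1+\log(3/\delta))/\pi\rceil$ uniform unit vectors. With probability at least $1-e^{-d}$, each net point has inner product at least $c+\delta$ with one of them. They then form a $c$-cover. ∎

### B.2 Proof of Lemma 3

Take a sufficient design $\alpha$ of cost at most $(1+\epsilon)C(\phi)\le J^5$. Let $\alpha'$ be its restriction to arms with $g(x)\ge J^{-13}$. The mass of $\alpha'$ is at most $J^{18}$, so $G'=G(\alpha')\preceq J^{19}I$. For $v\perp\hat x$, the discarded arms contribute to $v^\top G(\alpha)v$ the amount
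$$\sum_{0<g(x)<J^{-13}}\alpha_xg(x)^2\langle v,p_x\rangle^2\le J^{-6}|v|^2.$$

Write any $w$ as $v+z$, with $v\perp\hat x$ and $z$ a multiple of $\hat x$. By regularity, $|z|\le J|\langle w,\hat x\rangle|$. Apply $(s+t)^2\le(1+\epsilon)s^2+Jt^2$ twice:
$$\begin{aligned}2\langle w,p_x\rangle^2&\le(1+\epsilon)\big(v^\top G'v+J^{-6}|v|^2\big)+2J^3|z|^2\\&\le(1+\epsilon)^2w^\top G'w+2J^{-6}|w|^2+4J^{22}\langle w,\hat x\rangle^2.\end{aligned}$$

Let $\beta$ be $(1+\epsilon)^2\alpha'$, plus mass $2J^{-6}$ on each $e_i$, plus mass $4J^{22}$ on $\hat x$. The display shows that $\beta$ is sufficient. Its mass is at most $J^{23}$. By (4), its cost is at most $(1+\epsilon)^3C(\phi)+J^{-3}\le(1+5\epsilon)C(\phi)$. Replacing $g$ by $b$ adds at most $J^{-3}\le\epsilon C(\phi)$. ∎

### B.3 Proofs of Lemmas 4 and 5

*Lemma 4.* The set of $w$ for which $\hat x$ is optimal under $\phi+w$ is $\{w:\langle w,p_x\rangle\le1\text{ for all }x\ne\hat x\}$, which is convex. If Test accepts, this set contains $(\sqrt2/c)M^{-1/2}\operatorname{conv}D$, and hence the ellipsoid $\{w^\top Mw\le2\}$. By symmetry and homogeneity, $2\langle w,p_x\rangle^2\le w^\top Mw$ for all $w$.

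If Test returns $w$, then $\langle w,p_x\rangle>1$ for some $x$. So $w^\top G(\beta)w\ge2=c^2w^\top Mw$. ∎

*Lemma 5.* The query for $(u,s)$ maximizes the affine function
$$f_{u,s}(x)=2s\langle u,Q^{1/2}x\rangle-s^2b(x)=\frac{\langle u,Q^{1/2}x\rangle^2}{b(x)}-b(x)\Big(s-\frac{\langle u,Q^{1/2}x\rangle}{b(x)}\Big)^2.$$
The second form shows that $f_{u,s}\le\psi_Q$.

Let $y$ maximize $\psi_Q$, and choose $u\in D$ with $\langle u,Q^{1/2}y\rangle\ge c|Q^{1/2}y|$. The number $\langle u,Q^{1/2}y\rangle/b(y)$ lies in $[0,J^{27}]$, so some grid point $s$ is within $J^{-9}$ of it. Since $b(y)\le J^3$, the answer $x$ to this query satisfies
$$\psi_Q(x)\ge f_{u,s}(x)\ge f_{u,s}(y)\ge c^2\psi_Q(y)-J^{-15}.\qquad∎$$

### B.4 Proof of Proposition 1

Let $V_1$ be the first multiple of $J^{-3}$ that is at least $\sum_x\beta_xb(x)$. By Lemma 3 and (4), $V_1\le(1+7\epsilon)C(\phi)\le J^5$.

**The algorithm stops at some $V\le V_1$.** Suppose it reaches $V=V_1$. Put $H^\circ=G(\beta)/c^2$, so that $\|H^\circ\|\le L$. Every update has the form $H\leftarrow(H+\sigma E)_+$ with $\|E\|=1$. We claim that
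$$\langle E,H^\circ-H\rangle\ge\sigma.\tag{8}$$
For $E=ww^\top/|w|^2$, this is Lemma 4 with $M=H+\sigma I$. For $E=-Q$, Lemma 5 and $V/c^4\le J^9$ give
$$\langle Q,H^\circ\rangle=c^{-2}\sum_x\beta_xb(x)\psi_Q(x)\le c^{-2}V\max_x\psi_Q(x)\le\langle Q,Z(y_i)\rangle+\sigma.$$
Combining this with $\langle Q,H-Z(y_i)\rangle\ge2\sigma$ proves (8).

By (8), $\|H+\sigma E-H^\circ\|^2\le\|H-H^\circ\|^2-\sigma^2$. Projection does not increase the distance to $H^\circ\succeq0$. So there are at most $L^2/\sigma^2$ updates, and some pass returns a design. This also bounds the number of calls and operations.

**Any design returned at $V\le V_1$ has the stated properties.** We have $\|Z(x)\|\le L$. Each update increases $\|H\|$ by at most $\sigma$, so $\|H-Z(x)\|\le F:=2L^2/\sigma$ in every pass. Let $S_i$ be the value of $S$ after iteration $i$ of the final pass. No update occurred in that pass, so
$$\|S_i\|^2\le\|S_{i-1}\|^2+4\sigma\|S_{i-1}\|+F^2\le(\|S_{i-1}\|+2\sigma)^2+F^2.$$
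By induction, $\|S_i\|\le2\sigma i+F\sqrt i$. Since $k=F^2/\sigma^2$, we get $\|S_k\|\le3\sigma k$.

Because $A_+\succeq A$, we also have $S_k\succeq\sum_i(H-Z(y_i))$. Therefore
$$G(\alpha)=\frac1k\sum_iZ(y_i)+4\sigma I\succeq H+\sigma I.$$
Test accepted $H+\sigma I$, so $\alpha$ is sufficient by Lemma 4. Its cost is at most
$$V/c^4+4\sigma dJ^2\le(1+8\epsilon)c^{-4}C(\phi).$$
Its mass is at most $J^{36}$, and its support has at most $k+d\le J^{169}$ arms. ∎

### B.5 Proof of Theorem 2

Put $n=d-1$, write points as $(x_0,z)\in\mathbb R\times\mathbb R^n$, and let $\theta=(1,0)$. We begin with a change of measure, which is also used in Section B.8.

**Lemma 6.** *Fix an arm set, its oracle and a policy. Suppose that $|z|^2\le s\Delta_x$ for every arm $x=(x_0,z)$, with gaps taken under $\theta$. Let $\mathbb P_0$ and $\mathbb P_u$ be the laws of the first $T$ rounds under $\theta$ and $(1,\lambda u)$, and let $W=\sum_{t\le T}\Delta_{x_t}$. Let $\nu$ be a symmetric law on unit vectors with $\int uu^\top d\nu=I/n$.*

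*Suppose that to each history in an event $\mathcal E\subseteq\{W\le h\}$ we measurably assign a set $A=-A$ with $\nu(A)\ge\pi>0$. Then*
$$\int\mathbb P_u(\mathcal E,\ u\in A)\,d\nu(u)\ge\pi\exp\Big(-\frac{\lambda^2sh}{2n\pi}\Big)\mathbb P_0(\mathcal E).$$

*Proof.* Let $z_t$ be the second component of $x_t$, and let $\xi_t$ be the noise under $\theta$. Then
$$\log\frac{d\mathbb P_u}{d\mathbb P_0}=\lambda\Big\langle u,\sum_t\xi_tz_t\Big\rangle-\frac{\lambda^2}2\sum_t\langle u,z_t\rangle^2.$$
Fix a history in $\mathcal E$ and average over $\nu$ conditioned on $A$. The first term vanishes by symmetry. The second is at least $-\lambda^2\sum_t|z_t|^2/(2n\pi)\ge-\lambda^2sh/(2n\pi)$. Apply Jensen's inequality, multiply by $\nu(A)$, and integrate over $\mathcal E$ with respect to $\mathbb P_0$. ∎

**The instances.** By Lemma 2(a), we can choose $0<c'<c$ such that a uniform unit vector $u\in\mathbb R^n$ satisfies
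$$\mathbb P(|u_1|\ge c')\le\kappa:=2(1-c^2)^{(d-2)/2}.$$
Let $D_0$ be a $(c'/c)$-cover in $\mathbb R^n$. For an orthonormal basis $U=(u^1,\dots,u^n)$ and a unit vector $u$, define
$$\begin{aligned}X_0&=\{0\}\cup\{(-1,cv):v\in D_0\}\cup\{(-c^2\epsilon,\ c^2\sqrt\epsilon\,v):v\in D_0\},\\X_U&=X_0\cup\{(-1,\pm u^i):i\le n\},\\X_u&=X_0\cup\{(-c^2\epsilon,\ c\sqrt\epsilon\,u)\}.\end{aligned}$$
Thus $X_U$ has hidden informative arms, and $X_u$ has a hidden competitor. Put $\lambda=(1+\epsilon)c\sqrt\epsilon$ and $\theta_u=(1,\lambda u)$.

Under $\theta$, the arm $0$ is optimal in $X_0$ and in $X_U$, and every arm of $X_0$ satisfies $|z|^2=c^2\Delta_x$. Under $\theta_u$, the added arm of $X_u$ has mean $c^2\epsilon^2$. Every arm of $X_0$ then has mean at most $0$, because $(1+\epsilon)c\le1$. All these means lie in $[-2,2]$. Hence $(X_0,\theta)$, $(X_U,\theta)$ and $(X_u,\theta_u)$ belong to $\mathcal I$.

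In $(X_U,\theta)$, each $p_x$ has the form $(-1,\zeta)$ with $|\zeta|^2\le1/\epsilon$. Spreading mass $\mu$ evenly over the $2n$ added arms costs $\mu$ and gives $G=\mu\operatorname{diag}(1,I/n)$. This design is sufficient when $\mu=2(1+n/\epsilon)$. Therefore, on $(X_U,\theta)$,
$$C\le2(1+\epsilon)n/\epsilon.\tag{9}$$

**The oracles.** Say that a query $(q_0,q)$ *exposes* $u$ if $q\ne0$ and $|\langle q,u\rangle|\ge c'|q|$. If it does not, some $v\in D_0$ satisfies $c\langle q,v\rangle\ge|\langle q,u\rangle|$. Each added arm in direction $\pm u$ is then no better for this query than an arm of $X_0$.

Fix an oracle for $X_0$. Let the oracles for $X_U$ and $X_u$ copy its answer whenever that answer is a maximizer. With the same parameter, noise and random seed, a run on $X_U$ or $X_u$ agrees with the run on $X_0$ until an added direction is exposed.

**The policy must guard against hidden competitors.** Consider runs on $X_0$, and let $N_T$ be the number of calls in the first $T$ rounds. Put
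$$h=\frac{2n(1-\epsilon)}{(1+\epsilon)^2c^4\epsilon}\log\frac{c^2\epsilon^3T}{2B},\qquad\mathcal E=\{W\le h,\ N_T\le N/\epsilon\}.$$
We may assume $h>0$. Let $\nu$ be uniform on the sphere. Call $u$ *bad* if $R(T)>B$ on $(X_u,\theta_u)$. In part (a) no $u$ is bad. For use in part (b), we assume only that the bad set has measure at most $\epsilon/4$.

When $N_T\le N/\epsilon$, the exposed directions have measure at most $\kappa N/\epsilon=\epsilon/d$. Let $A$ consist of the unexposed $u$ for which neither $u$ nor $-u$ is bad. Then $A=-A$, and $\nu(A)\ge1-\epsilon$ on $\mathcal E$.

If $u$ is not exposed, the run on $(X_u,\theta_u)$ plays only arms of $X_0$ and loses at least $c^2\epsilon^2$ per round. So $\mathbb P_u(\mathcal E,u\in A)\le B/(c^2\epsilon^2T)$ for every $u$. Lemma 6, with $s=c^2$ and $\pi=1-\epsilon$, gives
$$\mathbb P_0(\mathcal E)\le\frac B{(1-\epsilon)c^2\epsilon^2T}\cdot\frac{c^2\epsilon^3T}{2B}\le\epsilon.$$
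Markov's inequality gives $\mathbb P_0(N_T>N/\epsilon)\le\epsilon$. Hence $\mathbb P_0(W>h,\ N_T\le N/\epsilon)\ge1-2\epsilon$.

**The policy does not find the informative arms.** Define
$$f_T(U)=\mathbb P_0(W>h\text{ and no }u^i\text{ is exposed in the first }T\text{ rounds}).$$
For a uniformly random orthonormal basis, each $u^i$ is uniform on the sphere. A union bound shows that the average of $f_T(U)$ is at least $(1-2\epsilon)(1-n\epsilon/d)\ge1-3\epsilon$. By the agreement of runs and (9), the regret on $(X_U,\theta)$ satisfies
$$R(T)\ge hf_T(U)\ge f_T(U)\,(1-4\epsilon)\,c^{-4}C\log\frac{c^2\epsilon^3T}{2B}.\tag{10}$$
Choosing $U$ with $f_T(U)\ge1-3\epsilon$ proves (a).

For (b), take $B=T^\epsilon$. By consistency and dominated convergence, the measure of the bad set tends to zero. So the argument applies for all large $T$. Since $0\le f_T\le1$, the reverse Fatou lemma gives a single $U$ with $\limsup_Tf_T(U)\ge1-3\epsilon$. Now (b) follows from (10). ∎

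### B.6 Proof of Theorem 3

Put $\tau=1-\rho^{-1/2}$ and $\Psi=\tau^{-d/2}$.

For the upper bound, take $c^2=\rho^{-1/2}(1+\tau/d)$, and let $\epsilon$ be a small constant multiple of $\tau/d$. Then $(1+O(\epsilon))c^{-4}\le\rho$, so CapBoost is $\rho$-optimal. Since $1-c^2\ge\tau(1-1/d)$, Lemma 2(b) provides a $c$-cover of size $O(d^2\log(d/\tau))\Psi$. Also $c^2\ge1/d$. Theorem 1 gives $N^*\le\Gamma^{O(1)}\Psi$.

For the lower bound, take $c^2=\rho^{-1/2}(1-\tau/d)$ and $\epsilon=\tau/(10d)$. Then $\tau\le1-c^2\le\tau(1+1/d)$, so $\epsilon\le1-c$. Since $c^2\ge1/(2d)$, we have $d/(c\epsilon)^2\le\Gamma$. Finally $(1-8\epsilon)c^{-4}>\rho$. A $\rho$-optimal policy is consistent, so Theorem 2(b) gives
$$N^*\ge\frac{\epsilon^2}{2d}(1-c^2)^{-(d-2)/2}\ge\frac{\tau^3\Psi}{400d^3}\ge\Gamma^{-2}\Psi.\qquad∎$$

### B.7 Proof of Corollary 2

Apply Theorem 2(a) with $\epsilon=1/10$, $c^2=10k(\log d)/d$ and $B=T^{3/4}$. For large $d$ we have $N\ge d^{2k}$ and $d/(c\epsilon)^2\le d^2$. By (10), some $(X_U,\theta)$ has regret at least
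$$0.7h=\Omega(dc^{-4}\log d)=\Omega(d^3/\log d).$$

Now suppose $X$ is given. The algorithm of Abbasi-Yadkori et al. [2011] has regret $\tilde O(d\sqrt T)$ in the coordinates (2) when the means lie in $[-1,1]$. After rescaling, it has regret $\tilde O(d^3\sqrt T)=o(T^{3/4})$ whenever $\Gamma\le d^2$. Run it unless $X$ has the form $X_U$.

On $X_U$, put $r=2d+4\log T=O(d)$. By the computation leading to (9), playing each added arm $O(d)$ times gives an information matrix $G$ with $G\succeq4r\,p_xp_x^\top$ for all $x\ne0$, where $p_x$ refers to $\theta=(1,0)$. Form the ellipsoid of $G$-radius $\sqrt r$ about the least-squares estimate. By (5), it misses the true parameter with probability at most $1/T$. If the arm $0$ is optimal throughout the ellipsoid, play it in all remaining rounds. Otherwise run the algorithm above.

This policy is safe. Under $\theta$, whenever the ellipsoid contains $\theta$, each of its points $\theta+w$ has $|w|_G^2\le4r$. Then $\langle w,p_x\rangle\le1$ for all $x\ne0$, and the policy commits to $0$. Its regret is $O(d^2)$. ∎

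### B.8 Proof of Theorem 4

Fix a positive rational $\delta$ with $\delta^2\le1/(200\rho)$. A Label Cover instance is a bipartite graph whose right vertices all have the same degree $k$, with a map $\pi_e$ from left labels to right labels on each edge $e$. An edge is satisfied if $\pi_e$ sends the label of its left end to the label of its right end. It is NP-hard to distinguish instances in which all edges can be satisfied (YES) from those in which at most a fraction $\delta^2$ can be (NO) [Raz, 1998; Arora and Barak, 2009, Chapter 22]. By taking disjoint copies, we may assume that the number of right vertices is a square $r^2$.

**The arm set.** To a labeling of the left vertices, associate a vector $y$ indexed by pairs $(v,l)$ of a right vertex and a right label. The entry $y_{v,l}$ is $1/(kr)$ times the number of edges at $v$ whose left label is mapped to $l$. These vectors form a Minkowski sum with one list per left vertex. We have
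$$|y|^2\le\frac1r\sum_v\max_ly_{v,l},$$
and the right side is the largest fraction of edges that can be satisfied given the left labeling. Thus $|y|\le1$ always, and $|y|\le\delta$ in the NO case. In the YES case a satisfying labeling gives a vector $y^*$ with $|y^*|=1$.

Pad the dimension to a power of two, $n$, and index the coordinates by bit strings. Consider the $2n^2$ orthogonal maps
$$y\mapsto\pm\big((-1)^{\langle t,i\rangle}y_{i\oplus s}\big)_i,$$
indexed by bit strings $s,t$ and a sign. The image of a unit vector under a random such map has a symmetric law with second moment $I/n$. Indeed, averaging over $t$ removes the off-diagonal entries, and averaging over $s$ equalizes the diagonal. Let $Y$ be the union of the images of the Minkowski sum, and put
$$X=\{0\}\cup\{(-1,\pm e_i):i\le n\}\cup\{(-\delta^2,\delta y):y\in Y\},\qquad\theta=(1,0).$$
This set is explicit and has a description of polynomial length. Every arm satisfies $|z|^2\le\Delta_x$. Choose $\log T$ to be a sufficiently large polynomial in the size of the Label Cover instance, and put $h=n\log T/(4\delta^2)$.

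**NO case.** Each $p_x$ has the form $(-1,\zeta)$ with $|\zeta|\le1$. As in (9), $C\le2(n+1)\le4n$. The assumed guarantee gives $\mathbb E_0W\le5\rho n\log T$. Hence $\mathbb P_0(W>h)\le20\rho\delta^2\le1/10$.

**YES case.** Let $u$ be an image of $y^*$, and let $\theta_u=(1,2\delta u)$. The arm $(-\delta^2,\delta u)$ has mean $\delta^2$. The arm of any other $y\in Y$ is worse by
$$2\delta^2(1-\langle y,u\rangle)\ge\delta^2|y-u|^2\ge\delta^2/(kr)^2.$$
The remaining arms have mean at most $0$. So $(X,\theta_u)$ has polynomial condition number. By Lemma 1 and the assumed guarantee, its regret is at most some $B$ that is a fixed polynomial times $\log T$.

On $\{W\le h\}$, the arm $0$ is played at least $T-h/\delta^2\ge T/2$ times. Therefore $\mathbb P_u(W\le h)\le2B/(\delta^2T)$. Apply Lemma 6 with $\nu$ the law of a random image of $y^*$, $\lambda=2\delta$ and $s=\pi=1$. This gives
$$\mathbb P_0(W\le h)\le\frac{2B}{\delta^2\sqrt T}\le\frac1{10}.$$

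**The reduction.** Simulate the policy on $(X,\theta)$ and answer YES if $W>h$. The Gaussian batch sums, read to polynomially many bits, can be sampled in polynomial time with negligible error in total variation. Abort the simulation at twenty times the bound on its expected running time. The procedure runs in polynomial time and errs with probability less than $1/3$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
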